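# On the Duality of Stackelberg Planning and Meta-Operator Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta-operator is an action that a planning task can imitate exactly, in every reachable state where it applies. Verifying this property resembles Stackelberg planning with the quantifiers exchanged, and on unrestricted tasks the two problems are complete for complementary classes. Does this duality survive syntactic restrictions? We show that, unless the polynomial hierarchy collapses, it fails in both directions. With one positive precondition and one effect per action, Stackelberg plan existence is polynomial while verification is coNP-complete. With one arbitrary precondition, one add effect and no deletes, Stackelberg plan existence is $\Sigma_2^P$-complete while verification is only coNP-complete, by an application of matroid intersection.

These results belong to a classification over Bylander's task classes. We settle verification under a polynomial plan-length bound for every class, and unbounded verification for all but three. For those three we prove $\Pi_2^P$-hardness and show that verification lies in the polynomial hierarchy exactly if classical planning does.

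## 1 Introduction

Meta-operators (Pham and Torralba 2023) are shortcuts for a classical planning task. Unlike a macro, a meta-operator may be implemented by a different action sequence in each state. Pham and Torralba verify candidates with Stackelberg planning (Speicher et al. 2018): a leader looks for a reachable state from which a follower cannot imitate the candidate.

Behnke and Steinmetz (2024) proved that both problems are PSPACE-complete, and that a polynomial plan-length bound makes Stackelberg planning $\Sigma_2^P$-complete and verification $\Pi_2^P$-complete. They also analyzed Stackelberg planning on the task classes of Bylander (1994). For verification, they remark without proof that the duality gives analogous results on those classes.

We ask whether this is so, and find that it is not. A Stackelberg follower pursues a fixed, partial goal. An implementation of a meta-operator must reach one exact state, which depends on where it started. This can make verification harder, because undoing a side effect acts as an additional precondition. It can also make verification easier, because in a delete-free task the exact target determines which facts to add.

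Table 1 gives the resulting classification. The restrictions apply to the task's actions, and the candidate is arbitrary. For unbounded verification, both directions of the failure persist if the candidate must obey the restrictions too.

| (Preconditions, effects) | STACKELSAT | METAOPVER | polyMETAOPVER |
|---|---|---|---|
| *No delete effects* | | | |
| $(0,+1)$ | P | P (Thm. 1) | P (Thm. 7) |
| $(0,+2)$, $(+1,+1)$ | P | P (Thm. 1) | coNP (Thm. 8) |
| $(+m,+n)$, $m+n\ge3$ | P | **coNP** (Thm. 3) | $\Pi_2^P$ (Thm. 9) |
| $(1,+1)$ | $\Sigma_2^P$ | **coNP** (Cor. 1) | coNP (Thm. 8) |
| $(m,+n)$, $m\ge1$, $m+n\ge3$ | $\Sigma_2^P$ | $\Pi_2^P$ (Thm. 5) | $\Pi_2^P$ (Thm. 9) |
| *Delete effects allowed* | | | |
| $(0,1)$ | P | P (Thm. 1) | P (Thm. 7) |
| $(0,2)$ | P | P (Thm. 1) | $\Pi_2^P$ (Thm. 9) |
| $(0,n)$, $n\ge3$ | P | **coNP** (Thm. 2) | $\Pi_2^P$ (Thm. 9) |
| $(+1,1)$ | P | **coNP** (Thm. 2) | $\Pi_2^P$ (Thm. 9) |
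| $(+m,1)$, $m\ge2$ | NP | coNP (Thm. 2) | $\Pi_2^P$ (Thm. 9) |
| $(1,1)$, $(+1,2)$, $(1,2)$ | $\Sigma_2^P$-hard | $\Pi_2^P$-hard (Thm. 5) | $\Pi_2^P$ (Thm. 9) |
| all others | PSPACE | PSPACE (Thm. 6) | $\Pi_2^P$ (Thm. 9) |

*Table 1: A "+" means positive literals only. Entries other than P and those marked "hard" denote completeness. Bold entries break the duality with STACKELSAT. That column is largely due to Behnke and Steinmetz; see Proposition 2.*

## 2 Background

**Classical Planning.** A STRIPS task has facts $V$, actions $A$ and an initial state $I$. States are subsets of $V$. We write an action as $\langle P;E\rangle$, where the precondition $P$ and the effect $E$ are consistent sets of literals. It applies in a state $s\models P$ and makes the literals of $E$ true, giving the state $s[a]$. Actions have non-negative integer costs. We write $s\leadsto t$ if some action sequence leads from $s$ to exactly $t$. The least cost of such a sequence is $\mathrm{dist}(s,t)$, which is $\infty$ if there is none.

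The class $(m,n)$, for $0\le m\le\infty$ and $1\le n\le\infty$, consists of the tasks whose actions have at most $m$ preconditions and at most $n$ effects. A "+" before a number forbids negative literals in that position.

PLANSAT asks whether a reachable state satisfies a given goal. Following Bylander, we allow any conjunction of literals as the goal. We use three known results.

- **(K1)** PLANSAT is polynomial on $(0,\infty)$ and $(+\infty,1)$ (Bylander 1994). It is also polynomial on $(+\infty,+\infty)$: discard the actions that add a fact forbidden by the goal, apply the others exhaustively, and test the goal.
- **(K2)** PLANSAT is in NP on $(\infty,+\infty)$ and NP-hard on $(1,+1)$ (Bylander 1994).
- **(K3)** PLANSAT is PSPACE-complete on $(2,1)$ (Jonsson, Jonsson and Lööw 2014).

*Doubling* is the standard transformation that gives each fact a companion representing its negation. It maps $(m,1)$ into $(+m,2)$, makes goals positive, and preserves the reachable state space up to isomorphism.

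**Stackelberg Planning.** A Stackelberg task has leader actions, follower actions, and a follower goal that is a set of facts. STACKELSAT asks whether the leader can reach a state from which the follower has no plan. STACKELPOLY assumes positive costs and polynomially bounded numbers $B^L,B^F$. It asks whether the leader can reach, at cost at most $B^L$, a state from which every follower plan costs at least $B^F$.

## 3 Meta-Operator Decision Problems

The following definitions are those of Behnke and Steinmetz, with a task class as an added parameter.

**Definition 1 (METAOPVER).** Let a task in a class $\mathcal C$ and an arbitrary further action $\sigma$ be given. A state $s$ is *relevant* if $I\leadsto s$ and $s\models\mathit{pre}(\sigma)$. METAOPVER on $\mathcal C$ asks whether $s\leadsto s[\sigma]$ for every relevant $s$.

**Definition 2 (polyMETAOPVER).** In addition, let all costs be positive, and let polynomially bounded numbers $B^P,B^M$ be given. Now $s$ is relevant if $\mathrm{dist}(I,s)\le B^P$ and $s\models\mathit{pre}(\sigma)$. The question is whether $\mathrm{dist}(s,s[\sigma])\le B^M$ for every relevant $s$.

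A relevant state that violates the condition is a *counterexample*. The two problems are in PSPACE and in $\Pi_2^P$, respectively (Behnke and Steinmetz 2024, Theorems 10 and 11). On a fixed class, classical planning gives further bounds.

**Proposition 1.** *On every class:*

1. *The complement of PLANSAT reduces to METAOPVER.*
2. *METAOPVER is in coNP with an oracle for PLANSAT.*
3. *If* $\mathrm{dist}$ *is computable in polynomial time, both verification problems are in coNP.*

*Proof.* For (1), take a new fact $g$, initially false, and let $\sigma=\langle G;g\rangle$, where $G$ is the goal. The counterexamples are exactly the reachable goal states. For (2) and (3), guess a counterexample $s$ and check it with one query about $(I,s)$ and one about $(s,s[\sigma])$. ∎

**Conventions for reductions.** Throughout, $\phi$ is a nonempty 3-CNF formula over $x_1,\dots,x_k$, with three distinct variables per clause. For a literal $\ell$ over these variables, $\bar\ell$ is its negation and $[\ell]$ is a planning fact, called a *literal fact*. Thus $[\bar\ell]$ and $\neg[\ell]$ are different things. Actions cost 1 and $I=\emptyset$ unless stated otherwise.

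For $\Pi_2^P$-hardness we reduce from the truth of
$$\Phi=\forall x_1\dots x_r\,\exists x_{r+1}\dots x_k\;\phi ,$$
where $q=k-r\ge1$ (Wrathall 1976). Let $S_i=\{x_i,\bar x_i\}$ for $i\le k$, and let $S_{k+1},\dots,S_h$ be the clauses. We regard an assignment $\alpha$ to the universal variables as a set of $r$ literals. It is *extendable* if some consistent superset hits every $S_j$. So $\Phi$ is true iff every $\alpha$ is extendable.

The existential pairs $S_{r+1},\dots,S_k$ are disjoint, which gives the following observation.

> **(∗)** To hit all $S_j$, at least $q$ literals must be added to $\alpha$. Exactly $q$ suffice iff $\alpha$ is extendable.

## 4 Meta-Operator Verification under Restrictions

### 4.1 Unbounded Plan Length

#### Tractable Classes

Call a consistent set $T$ of literals *sealed* if every action with an effect in $T$ also has an effect whose negation is in $T$. Without preconditions, sealed sets are the only obstacle to reachability.

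**Lemma 1.** *In a task without preconditions, $s\not\leadsto t$ iff some sealed set is satisfied by $t$ but not by $s$.*

*Proof.* Suppose $T$ is such a set. On a path from $s$ to $t$, the first state satisfying $T$ would be produced by an action with an effect in $T$. That action also falsifies a literal of $T$, a contradiction.

Conversely, let $T$ initially contain all literals true in $t$, and let $\pi$ be empty. While some action has an effect in $T$ and no effect contradicting $T$, remove its effects from $T$ and prepend it to $\pi$. At all times, $\pi$ leads from every state satisfying $T$ to $t$. The process ends with $T$ sealed, and $s\not\leadsto t$ implies $s\not\models T$. ∎

In the tractable classes, the states that cannot imitate $\sigma$ are described by a short list of conjunctions.

**Theorem 1.** *METAOPVER is polynomial on $(0,2)$ and on $(+1,+1)$.*

*Proof.* We compute polynomially many conjunctions of literals such that a reachable $s$ has $s\not\leadsto s[\sigma]$ iff it satisfies one of them. Joining each with $\mathit{pre}(\sigma)$ gives a PLANSAT query, which is polynomial by (K1).

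*Class $(0,2)$.* Write every nonempty effect as $\{\lambda_1,\lambda_2\}$, allowing $\lambda_1=\lambda_2$. A consistent set is sealed iff it is closed under the rules $\lambda_1\mapsto\neg\lambda_2$ and $\lambda_2\mapsto\neg\lambda_1$ of all actions. Let $T(\lambda)$ be the closure of $\{\lambda\}$. By Lemma 1, $s\not\leadsto s[\sigma]$ iff some effect $\lambda$ of $\sigma$ satisfies
$$s\models\neg\lambda\quad\text{and}\quad s[\sigma]\models T(\lambda).$$
The second condition is false if $T(\lambda)$ contradicts an effect of $\sigma$. Otherwise it says that $s$ satisfies the literals of $T(\lambda)$ that are not effects of $\sigma$.

*Class $(+1,+1)$.* Give each precondition-free action a dummy precondition that is always true. Let $D$ be the set of facts added by $\sigma$. If $s$ contains a fact deleted by $\sigma$, then $s\not\leadsto s[\sigma]$. Otherwise, $s\leadsto s[\sigma]$ iff every $g\in D$ can be derived from $s$ by actions that add facts of $D$.

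Let $B(g)$ consist of $g$ and all facts from which a chain of such actions leads to $g$. Then $g$ cannot be derived iff all facts of $B(g)$ are false in $s$. ∎

#### coNP-Complete Classes

Allowing a third effect in the first class, or delete effects in the second, destroys tractability even for the simplest candidate.

**Theorem 2.** *METAOPVER is coNP-complete on $(0,n)$ for $n\ge3$ and on $(+m,1)$ for $m\ge1$. Hardness holds for candidates $\sigma=\langle\emptyset;g\rangle$ that add a single fact.*

*Proof.* **Membership:** By Proposition 1(2) and (K1).

**Hardness:** We construct tasks that have a counterexample iff $\phi$ is satisfiable.

*Class $(0,3)$.* The facts are $g$, the variables of $\phi$, and a fact $z_C$ for each clause $C$. For every literal $\lambda$ over a fact other than $g$, there is an action $\langle\emptyset;\neg g,\lambda\rangle$. All states without $g$ are therefore reachable. Each clause $C=\{\ell_1,\ell_2,\ell_3\}$ contributes
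$$\langle\emptyset;\,g,\bar\ell_1,\neg z_C\rangle,\qquad\langle\emptyset;\,z_C,\bar\ell_2,\bar\ell_3\rangle .$$

Given a model of $\phi$, extend it to a state $t$ with $g$ true and $z_C=\ell_2\vee\ell_3$. Every action has an effect that is false in $t$, so no action produces $t$. Hence $t\setminus\{g\}$ is a counterexample.

Conversely, by Lemma 1 a counterexample yields a sealed set $T$ containing $g$. The first action of $C$ forces $\ell_1\in T$ or $z_C\in T$. In the latter case, the second forces $\ell_2\in T$ or $\ell_3\in T$. As $T$ is consistent, $\phi$ is satisfiable.

*Class $(+1,1)$.* Let $I$ consist of all literal facts, and include $\langle[\ell];\neg[\bar\ell]\rangle$ for every $\ell$. Each clause $C=\{\ell_1,\ell_2,\ell_3\}$ contributes facts $v_C,w_C$ and actions
$$\langle[\bar\ell_1];v_C\rangle,\quad\langle v_C;g\rangle,\quad\langle[\bar\ell_2];w_C\rangle,\quad\langle w_C;\neg v_C\rangle,\quad\langle[\bar\ell_3];\neg w_C\rangle .$$
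Literal facts are never added, and every reachable state retains at least one per variable.

If $\phi$ is unsatisfiable, each reachable $s$ thus contains $[\bar\ell_1],[\bar\ell_2],[\bar\ell_3]$ for some $C$. If $v_C\in s$, apply the second action. Otherwise apply the first four in order, followed by the fifth if $w_C\notin s$. The result is $s\cup\{g\}$.

If $\phi$ has a model, the state $s$ consisting of its literal facts is reachable. A path from $s$ to $s\cup\{g\}$ must add some $v_C$ and delete it again. It must therefore also add and delete $w_C$. This requires $[\bar\ell_1],[\bar\ell_2],[\bar\ell_3]\in s$, which is impossible because the model satisfies $C$. ∎

When all literals are positive, the threshold depends only on the total size of an action. An add effect that $\sigma$ does not share must already be true, so it behaves like a precondition.

**Theorem 3.** *METAOPVER is coNP-complete on $(+m,+n)$ whenever $m+n\ge3$.*

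*Proof.* **Membership:** By Proposition 1(2) and (K1).

**Hardness:** We use the literal facts, a fact $g$, and a fact $c_C$ per clause. The candidate requires all $c_C$ and adds $g$. The three minimal classes have the following actions, for all clauses $C$, literals $\ell\in C$ and variables $x$.

| Class | Choosing literals | Adding $g$ |
|---|---|---|
| $(0,+3)$ | $\langle\emptyset;c_C,[\ell]\rangle$ | $\langle\emptyset;g,[x],[\bar x]\rangle$ |
| $(+1,+2)$ | $\langle\emptyset;c_C,[\ell]\rangle$ | $\langle[x];g,[\bar x]\rangle$ |
| $(+2,+1)$ | $\langle\emptyset;[\ell]\rangle$, $\langle[\ell];c_C\rangle$ | $\langle[x],[\bar x];g\rangle$ |

The literals in a relevant state hit every clause. Conversely, any choice of one literal per clause gives a relevant state without $g$. If $g\notin s$, then $s\leadsto s\cup\{g\}$ iff $s$ contains a pair $[x],[\bar x]$. So a counterexample exists iff $\phi$ is satisfiable. ∎

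On $(1,+1)$, plan existence is NP-complete, which suggests that verification is $\Pi_2^P$-complete. With an exact target, however, even optimal planning in this class is tractable.

**Theorem 4.** *On $(1,+1)$,* $\mathrm{dist}(s,t)$ *is computable in polynomial time.*

*Proof.* If $s\not\subseteq t$, the answer is $\infty$. Otherwise let $D=t\setminus s$. After removing steps that change nothing, a path from $s$ to $t$ has exactly one action for each $v\in D$. Facts outside $D$ stay constant along it.

Classify each action adding a fact $v\in D$ by its precondition:

- It is *free* if the precondition is empty, is $\neg v$, or is a literal over $V\setminus D$ that holds in $s$.
- It is *positive* if the precondition is some $u\in D\setminus\{v\}$. Then $u$ must be added before $v$.
- It is *negative* if the precondition is $\neg u$ with $u\in D\setminus\{v\}$. Then $v$ must be added before $u$.

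No other action can occur on the path. A *selection* picks one classified action for each $v\in D$. It can be ordered into a path iff its precedence constraints have no directed cycle.

View each positive or negative action as an edge $\{u,v\}$ of an undirected multigraph on $D$. The edge is *owned* by the fact $v$ that the action adds. In a selection, each vertex owns at most one edge. A cycle has as many edges as vertices, so each of its vertices owns exactly one of its edges. Hence, directing edges away from their owners orients every cycle consistently.

The constraint of a negative action follows this direction, and that of a positive action opposes it. An undirected cycle is therefore a cycle of precedence constraints iff its edges all have the same sign. It follows that

> a selection can be ordered iff its positive edges form a forest and its negative edges form a forest.

Parallel edges count as a cycle here. The forest condition defines a matroid on the classified actions: the direct sum of two graphic matroids and the free matroid on the free actions. Using at most one action per fact defines a partition matroid. The orderable selections are exactly the common independent sets of size $|D|$.

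Weighted matroid intersection finds a cheapest common independent set of a given size, or reports that none exists, in polynomial time (Edmonds 1979). ∎

**Corollary 1.** *METAOPVER is coNP-complete on $(1,+1)$.*

*Proof.* **Membership:** By Theorem 4 and Proposition 1(3). **Hardness:** By (K2) and Proposition 1(1). ∎

#### Harder Classes

Each way of enlarging $(1,+1)$ makes verification hard for the second level.

**Theorem 5.** *METAOPVER is $\Pi_2^P$-complete on $(m,+n)$ whenever $m\ge1$ and $m+n\ge3$. It is $\Pi_2^P$-hard on $(1,1)$, $(+1,2)$ and $(1,2)$.*

*Proof.* **Membership:** For the delete-free classes, by Proposition 1(2) and (K2).

**Hardness:** We reduce from $\Phi$. Each task below has the literal facts, facts $c_1,\dots,c_h$, and a flag $f$. None of these is ever deleted.

The candidate adds all facts, so its target is $V$. It requires $c_1,\dots,c_r$ and leaves the literal facts of universal variables unconstrained. It requires every other fact to have its initial value. Put
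$$s_\alpha=I\cup\{c_1,\dots,c_r\}\cup\{[\ell]:\ell\in\alpha\}.$$
We show that the relevant states are exactly the $s_\alpha$, and that $s_\alpha\leadsto V$ iff $\alpha$ is extendable.

*Class $(2,+1)$.* The actions are
$$\langle\neg[\bar\ell];[\ell]\rangle,\qquad\langle\emptyset;f\rangle,\qquad\langle f;[\ell]\rangle,\qquad\langle[\ell],\neg f;c_j\rangle\ \text{ for }\ell\in S_j .$$
While $f$ is false, the added literals are consistent. The relevant states are therefore the $s_\alpha$. On a path to $V$, every $c_j$ is added before $f$, so the literals present when $f$ is first added witness that $\alpha$ is extendable. Conversely, add the literals of a witness, then all $c_j$, then $f$, and then the remaining literal facts.

*Class $(1,1)$.* Introduce facts $e_j$, all true in $I$. Replace the last group of actions by
$$\langle[\ell];\neg e_j\rangle\ \text{ for }\ell\in S_j,\qquad\langle\neg e_j;c_j\rangle,\qquad\langle\neg f;e_j\rangle .$$
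These three actions in sequence simulate the replaced one. Conversely, consider a path that newly adds $c_j$ and has $e_j$ true at both ends. It must delete $e_j$ using a literal of $S_j$, and later restore $e_j$ while $f$ is still false. That literal is thus present before $f$, and the previous argument applies.

This also covers $(1,2)$. Doubling the task and the candidate gives the result for $(+1,2)$.

*Class $(1,+2)$.* Introduce facts $z_1,\dots,z_k$. The actions are

- $\langle\neg c_j;c_j,[\ell]\rangle$ for $j\le r$ and $\ell\in S_j$;
- $\langle\neg f;c_j,[\ell]\rangle$ for $j>r$ and $\ell\in S_j$;
- $\langle\neg[\ell];z_i,f\rangle$ for $i\le k$ and $\ell\in S_i$;
- $\langle f;[\ell]\rangle$ for every $\ell$.

A path to a relevant state uses only the first group, once for each $j\le r$. This gives exactly the $s_\alpha$.

On a path from $s_\alpha$ to $V$, consider the last state without $f$. It contains all $c_j$, so its literals hit every $S_j$. It contains no $z_i$, and adding $z_i$ later requires a literal fact of $x_i$ to be false. Its literals are hence consistent, and $\alpha$ is extendable. Conversely, add the missing $c_j$ using only literals of a witness, then all $z_i$, and then the remaining literal facts. ∎

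In the larger classes, classical planning is already as hard as possible.

**Theorem 6.** *METAOPVER is PSPACE-complete on every class containing $(2,1)$, $(+2,2)$ or $(+1,3)$.*

*Proof.* **Membership:** This holds for unrestricted tasks.

**Hardness:** By Proposition 1(1), it suffices that PLANSAT is PSPACE-hard. For $(2,1)$ this is (K3), and doubling gives $(+2,2)$. For $(+1,3)$, we run a $(2,1)$ task with consistent goal $G$ backwards.

We may assume that in each action $\langle P;\lambda\rangle$, the set $P$ does not mention the fact of $\lambda$. Indeed, if $\lambda\in P$ the action is useless, and dropping a precondition $\neg\lambda$ only adds steps that change nothing.

The new task has a fact $[\lambda]$ for each old literal. Its initial state is $\{[\lambda]:\neg\lambda\notin G\}$ and its goal is $\{[\lambda]:I\models\lambda\}$. Each action $\langle P;\lambda\rangle$ becomes
$$\big\langle\,[\lambda]\,;\ \{[\neg\lambda]\}\cup\{\neg[\neg p]:p\in P\}\,\big\rangle .$$
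Say that a new state *admits* an old state $u$ if it contains $[\lambda]$ for every literal $\lambda$ true in $u$. The new goal is to admit $I$.

Initially, exactly the old goal states are admitted. If $u$ is admitted after the translation of $a=\langle P;\lambda\rangle$ is applied, then $u\models P$, and $u[a]$ was admitted before. By induction, every admitted state can reach $G$. Conversely, if $u\models P$ and $u[a]$ is admitted, then the translation of $a$ is applicable, and $u$ is admitted afterwards. Reversing an old plan therefore gives a new plan. ∎

Only $(1,1)$, $(+1,2)$ and $(1,2)$ are left without matching bounds. By Proposition 1, on each of them METAOPVER lies in the polynomial hierarchy iff PLANSAT does. More precisely, it is $\Pi_2^P$-complete if PLANSAT is in NP, and PSPACE-complete if PLANSAT is.

### 4.2 Polynomial Plan Length

With cost bounds, every class falls into one of three cases.

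**Theorem 7.** *polyMETAOPVER is polynomial on $(0,1)$.*

*Proof.* Facts change independently. For each fact $v$ and each value $b$ permitted by $\mathit{pre}(\sigma)$, compute two costs, possibly infinite. The first is the cost of changing $v$ from its initial value to $b$. The second is the cost of changing it from $b$ to its value after $\sigma$.

A counterexample chooses one value per fact so that the first costs sum to at most $B^P$ and the second costs to more than $B^M$. Since $B^P$ is polynomially bounded, the knapsack dynamic program over facts and spent budget decides this in polynomial time. ∎

**Theorem 8.** *polyMETAOPVER is coNP-complete on $(0,+2)$, $(+1,+1)$ and $(1,+1)$.*

*Proof.* **Membership:** We use Proposition 1(3). Theorem 4 covers the last two classes. On $(0,+2)$, for $s\subseteq t$, we must cover $t\setminus s$ as cheaply as possible by actions whose effects lie in $t$. This is minimum-weight edge cover with loops, which is polynomial (Schrijver 2003).

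**Hardness:** We reduce from the complement of MAX-CUT (Garey and Johnson 1979). Take a graph with vertices $x_1,\dots,x_k$ and edge set $F$, and a threshold $1\le K\le|F|$. Let $S_i=\{x_i,\bar x_i\}$ for $i\le k$. Let $S_{k+1},\dots,S_h$ list the sets $\{x,\bar y\}$ and $\{\bar x,y\}$ for all edges $xy$. An assignment misses exactly one set for each edge that it cuts.

Use $\sigma=\langle c_1,\dots,c_k;\,c_{k+1},\dots,c_h\rangle$ and actions $\langle\emptyset;c_j\rangle$ of cost 2 for $j>k$. For all $j$ and $\ell\in S_j$, add the following.

- On $(0,+2)$: the action $\langle\emptyset;c_j,[\ell]\rangle$. Set $B^P=k$.
- On $(+1,+1)$: the actions $\langle\emptyset;[\ell]\rangle$ and $\langle[\ell];c_j\rangle$. Set $B^P=2k$.

The relevant states consist of $c_1,\dots,c_k$ and the literal facts of one assignment. An implementation of $\sigma$ cannot add other literal facts. It therefore pays 1 for each remaining set that the assignment hits, and 2 for each that it misses. With $B^M=2|F|+K-1$, a counterexample exists iff some cut has at least $K$ edges. ∎

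**Theorem 9.** *polyMETAOPVER is $\Pi_2^P$-complete on every class other than $(0,+1)$, $(0,1)$, $(0,+2)$, $(+1,+1)$ and $(1,+1)$.*

*Proof.* **Membership:** This holds for unrestricted tasks.

**Hardness:** Every such class contains one of the five below. We reduce from $\Phi$. In each construction, $B^P$ is exactly the cost of establishing $\mathit{pre}(\sigma)$, and the cheapest ways of doing so correspond to the assignments $\alpha$. We show that $B^M$ then suffices iff $\alpha$ is extendable.

*Class $(0,2)$.* Let $I$ consist of all literal facts. The actions are $\langle\emptyset;[\ell]\rangle$, and $\langle\emptyset;c_j,\neg[\ell]\rangle$ for $\ell\in S_j$. Let $\sigma=\langle c_1,\dots,c_r;\,c_{r+1},\dots,c_h\rangle$ and $B^P=r$. In a relevant state, the deleted literals form $\alpha$.

An implementation needs $h-r$ actions for the missing $c_j$. It also needs one restoring action for each literal outside $\alpha$ that it uses. By (∗), we can take $B^M=h-r+q$.

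*Class $(+1,1)$.* The actions are $\langle\emptyset;[\ell]\rangle$, $\langle\emptyset;\neg[\ell]\rangle$, and $\langle[\ell];c_j\rangle$ for $\ell\in S_j$. Use the same $\sigma$ and $B^P=2r$. Each literal outside $\alpha$ that an implementation uses must be added and deleted. By (∗), we can take $B^M=h-r+2q$.

*Class $(+2,+1)$.* Let $I=\{c_0\}$. The actions are $\langle c_{j-1},[\ell];c_j\rangle$ for $\ell\in S_j$, together with $\langle\emptyset;[\ell]\rangle$ of cost 2 and $\langle c_h;[\ell]\rangle$ of cost 1. The candidate requires $c_r$ and adds all facts. Set $B^P=3r$.

An implementation adds $(h-r)+(2k-r)$ facts and pays one extra unit for each literal added before $c_h$. Those literals, together with $\alpha$, must hit all $S_j$. By (∗), we can take $B^M=(h-r)+(2k-r)+q$.

The last two constructions have an action $a(\ell,j)$ for every literal $\ell$ and every $1\le j\le h$. Besides the effects given below, $a(\ell,j)$ adds $c_j$ if $\ell\in S_j$. No other action adds $c_j$, and the candidate adds all facts.

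*Class $(0,+3)$.* Each variable $x_i$ has a ring of facts $w_{i,t}$, with $t$ taken modulo $2h$. The action $a(x_i,j)$ adds $w_{i,2j-1}$ and $w_{i,2j}$. The action $a(\bar x_i,j)$ adds $w_{i,2j}$ and $w_{i,2j+1}$. Covering a ring takes at least $h$ actions. The only covers of that size are its two perfect matchings, each consisting of all actions of one literal.

Let $\sigma$ require the universal rings, and set $B^P=rh$ and $B^M=qh$. The first budget selects $\alpha$. The second selects one literal per existential variable and permits nothing else. All $c_j$ end up true iff the selected literals hit every $S_j$.

*Class $(+1,+2)$.* Take facts $p_0,\dots,p_k$ and let $I=\{p_0\}$. Each literal $\ell$ of $x_i$ has a chain of facts
$$p_{i-1}=w_{\ell,0},\ w_{\ell,1},\ \dots,\ w_{\ell,h}=p_i .$$
The action $a(\ell,j)$ requires $w_{\ell,j-1}$, adds $w_{\ell,j}$, and costs 2. Every chain fact $w$ also has an action $\langle p_k;w\rangle$ of cost 1. Let $\sigma$ require $p_r$, and set $B^P=2rh$. A relevant state results from traversing one chain per universal variable.

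The number $W$ of false chain facts is the same in all relevant states. Set $B^M=W+qh$. Each action adds only one chain fact, so this budget permits at most $qh$ actions of cost 2. Reaching $p_k$ already takes that many, since one full chain per existential variable must be traversed. Thus all $c_j$ can be added within the budget only if these chains, together with $\alpha$, hit every $S_j$. If they do, the cost-1 actions add the remaining chain facts, for a total of exactly $B^M$. ∎

## 5 Comparison with Stackelberg Planning

A few additions to the known results complete the Stackelberg side of the comparison.

**Proposition 2.** *STACKELSAT has the complexity shown in Table 1. STACKELPOLY is in coNP on $(+\infty,+\infty)$ and is $\Sigma_2^P$-complete on $(1,+1)$.*

*Proof.* Behnke and Steinmetz (2024, Theorems 3–6) show that STACKELPOLY is in $\Sigma_2^P$. They also show that STACKELSAT is $\Sigma_2^P$-complete on $(1,+1)$, NP-complete on $(+\infty,1)$, and polynomial on $(0,\infty)$.

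Their $\Sigma_2^P$ upper bound extends to all delete-free tasks, since neither player needs more than $|V|$ steps. For the same reason, STACKELSAT on $(1,+1)$ is STACKELPOLY with unit costs, $B^L=|V|$ and $B^F=|V|+1$. The $\Sigma_2^P$-hardness passes to $(1,1)$ and $(1,2)$ by inclusion, and to $(+1,2)$ by doubling. Their NP-hardness proof works on $(+2,1)$ once each three-literal clause test is split using an auxiliary fact.

For the PSPACE entries, give all actions of the tasks in Theorem 6 to the follower. On $(2,1)$, first negate facts as needed to make the goal positive.

On $(+\infty,+\infty)$, leader actions never invalidate a follower plan, so the empty leader plan is best. STACKELSAT is then polynomial by (K1). STACKELPOLY asks whether no follower plan from $I$ costs less than $B^F$, which is in coNP.

On $(+1,1)$, the follower never benefits from deleting. Treat empty preconditions as in Theorem 1. For a goal fact $g$, let $B(g)$ contain $g$ and all facts from which a chain of the follower's add actions leads to $g$. The follower has no plan from $s$ iff $s\cap B(g)=\emptyset$ for some $g$. For each $g$, (K1) decides in polynomial time whether the leader can reach such a state. ∎

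**Corollary 2.** *Unless the polynomial hierarchy collapses, the following hold for polynomial-time reductions between problems on the same class.*

1. *On $(+1,1)$ and on $(0,3)$, METAOPVER does not reduce to the complement of STACKELSAT.*
2. *On $(1,+1)$, the complement of STACKELSAT does not reduce to METAOPVER.*
3. *For polyMETAOPVER and STACKELPOLY, the analogue of (1) holds on $(+m,+n)$ with $m+n\ge3$, and the analogue of (2) holds on $(1,+1)$.*

*Statements (1) and (2) remain true if $\sigma$ must obey the restrictions of the class.*

*Proof.* Compare Proposition 2 with Theorem 2, Corollary 1, and Theorems 8 and 9. A reduction as in (1) would give P = NP. Any of the others would put a $\Pi_2^P$-hard problem in NP or coNP. The candidate in Theorem 2 belongs to every class, and the upper bound in Corollary 1 holds for all candidates. ∎

## 6 Related Work

The closest work is that of Behnke and Steinmetz (2024), whose verification results concern unrestricted actions. We reuse their device of choosing an assignment by deletion in Theorem 2. The first two cases of Theorem 9 adapt their gadgets for optimal Stackelberg planning. Action reversibility (Morak et al. 2020) similarly asks for a path to an exact, state-dependent target.

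Edelkamp et al. (2026) study $(1,1)$ with fully specified goals and report that membership in NP remains open. We know of no published resolution for $(+1,2)$ or $(1,2)$ either. Edelkamp et al. derive NP-hardness from Bylander's result for $(1,+1)$, which uses partial goals. Theorem 4 shows that this subclass becomes polynomial with fully specified goals. The $(1,1)$ construction in Theorem 5, taken with $r=0$, supplies NP-hardness in their setting.

Several ingredients come from elsewhere. The elimination procedure in Lemma 1 is Bylander's algorithm for precondition-free planning. Sealed sets are the autarkies (Monien and Speckenmeyer 1985) of the CNF formula whose clauses are the negated action effects. Their closure rule is the 2-SAT propagation of Even, Itai and Shamir (1976). The reversal in Theorem 6 follows the idea of dualizing a STRIPS task (Suda 2013). The rings in Theorem 9 are the usual truth-setting gadget for three-dimensional matching (Garey and Johnson 1979).

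## 7 Conclusion

Unless the polynomial hierarchy collapses, the duality between Stackelberg planning and meta-operator verification does not hold class by class. The exact target makes verification coNP-complete on classes where Stackelberg plan existence is polynomial. On $(1,+1)$ it has the opposite effect, and matroid intersection removes one level of the hierarchy.

The classification is complete under a polynomial plan-length bound. Without that bound, the exact complexity on $(1,1)$, $(+1,2)$ and $(1,2)$ is not settled here. On each of these classes, a proof of either NP membership or PSPACE-hardness for classical planning would settle it.
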